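\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\rea}{\mathbb R}

\begin{document}
\title{Almost Surely Exact Speed Observation and Compensation of Monotone Friction Under White Position Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Friction compensation needs the speed, which usually has to be recovered from a noisy position signal. Romero, Ortega, Fang and Bobtsov gave a globally convergent adaptive speed observer for a mass with unknown viscous and smoothed Coulomb friction coefficients, assuming that the position is measured exactly. We show that the speed error can still be driven to zero, almost surely and not only on average, when the position is corrupted by persistent white noise of unknown intensity. For the same model, an explicit finite-dimensional observer does this for every bounded input that is independent of the noise, with no excitation condition and no prior bounds on the coefficients. A companion controller, which adds a vanishing probing signal to the speed, achieves almost sure tracking of every reference with bounded speed and a known acceleration bound. With an infinite bank of models, the observation result extends to unknown inertia, bounded feedback inputs, and any unknown strictly increasing friction curve that is unbounded in both directions. Finally, if the curve has a negative slope somewhere, as with a pronounced Stribeck effect, then under noise no observer converges for all bounded inputs and initial speeds, even if the curve is known.
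\end{abstract}

\section{Introduction}
Friction limits the accuracy of servo mechanisms, and its parameters are seldom known in advance \cite{ARM}. Adaptive compensators have therefore been studied for decades, mostly with the speed available for feedback \cite{FRI,PAN}. For viscous friction the speed can be replaced by the output of an adaptive observer \cite{ROMORT}, designed with the immersion and invariance (I\&I) method \cite{AST}. The case of viscous plus smoothed Coulomb friction was solved by Romero, Ortega, Fang and Bobtsov \cite{ROFB}. Their Proposition 1 gives a third-order observer whose speed error tends to zero along every bounded motion. Their Proposition 2 adds position tracking under an excitation assumption.

These results require the exact position. Indeed, the speed estimate of \cite{ROFB} contains the measured position times a constant, so sensor noise reaches it unattenuated. The exactness of the sliding-mode observer \cite{DAV} and of the recent tracking controller \cite{PAT} also rests on noise-free measurements. The I\&I and sliding-mode observers have since been compared experimentally \cite{CER}, and \cite{MUN} gives sampled versions of both, with error bounds under quantization. For bounded noise, optimal differentiators \cite{SEE} and moving horizon estimators that need no excitation \cite{MHE} give error bounds, which do not vanish while the noise persists. Random noise can be averaged out with decreasing gains, as in output-error identification \cite{LAN} and linear adaptive filtering \cite{VSC}. The usual guarantees of that theory, however, either need excitation \cite{LAI} or concern accumulated errors, as in the recent work \cite{ZHA}. An accumulated bound allows large errors to recur forever, for instance at each move of an axis that moves more and more rarely.

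In this paper we prove that the speed error itself can be made to converge to zero, with probability one, under white position noise of any intensity and without excitation. For the model of \cite{ROFB} this is done by a finite-dimensional observer, for all bounded inputs that are independent of the noise. To the best of our knowledge, no earlier observer for this model has this property. We also obtain the conclusions of \cite[Proposition 2]{ROFB} under noise, with a vanishing probing signal in place of the excitation assumption.

We then ask which friction curves allow such a result. An infinite-dimensional observer handles all strictly increasing curves that are unbounded in both directions, including discontinuous ones. It needs no knowledge of the curve or the inertia, and it allows bounded feedback inputs. In contrast, one point of negative slope makes exact observation impossible. Adaptive observation under Stribeck friction is listed as an open problem in \cite{ROFB}. Under white noise it thus has no exact solution whenever the Stribeck effect makes the curve decrease.

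Several ingredients of the designs are known. The adaptation law exploits the monotonicity of friction as in \cite{ROFB}, within an output-error structure \cite{LAN} with a filtered gradient \cite{KRE} and a projection \cite{POM}. Its analysis uses a perturbed Lyapunov function \cite{KUS}, and diminishing probing is due to Chen and Guo \cite{CHE}. The main new ingredient is a gain schedule computed from the input, which forces the following alternative. Either the input supplies enough information to identify the friction, or the model error varies slowly enough to be removed by averaging.

Section \ref{sec2} presents the observer and the main result, and Section \ref{sec3} the compensator. Section \ref{sec4} treats general friction curves, and Section \ref{sec5} contains concluding remarks.

\section{Adaptive Observer Design}\label{sec2}
\subsection{Model of the system and problem formulation}
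The plant is that of \cite{ROFB}, namely
\begin{equation}\label{sys}
\dot x_1=x_2,\qquad \dot x_2=u-\theta^\top\phi(x_2),\qquad \phi(\omega):=\col(\omega,\tanh(\vartheta\omega)),
\end{equation}
where $\vartheta>0$ is known and $\theta=\col(\theta_1,\theta_2)\in(0,\infty)^2$ is unknown. The sensor delivers $x_1$ plus white noise. In integrated form, the measurement is the process $y$ with
\begin{equation}\label{meas}
dy=x_1\,dt+\sigma\,dW,
\end{equation}
where $W$ is a standard Brownian motion and the constant $\sigma\ge0$ is unknown. We seek an estimate $\hat x_2$, computed causally from $u$ and $y$, such that $\hat x_2-x_2\to0$ almost surely (a.s.).

Initial conditions are deterministic and stochastic integrals are in the sense of It\^o. We write $s^\pm:=\max\{\pm s,0\}$. The letters $c,C$ denote positive constants that may change from line to line. In pathwise arguments they may depend on the path. The oscillation of a function on an interval is its supremum minus its infimum there.

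\subsection{Proposed adaptive observer}
The observer has three parts. The first is an \emph{identifier}, with gains $\gamma(t)\ge0$ and $k(t)\ge2$. Setting $\varphi:=\phi(v)$, $\mu:=1/k$ and $d\nu:=\xi\,dt-dy$, it reads
\begin{subequations}\label{id}
\begin{align}
\dot v&=u-\hat\theta^\top\varphi,\label{model}\\
d\xi&=v\,dt-d\nu,\\
dz_1&=-\mu z_1\,dt+[(1-\mu)\varphi-\dot\varphi]\,d\nu,\\
dz_2&=(z_1-z_2)\,dt+\varphi\,d\nu,\\
\dot{\hat\theta}&=\gamma P,
\end{align}
\end{subequations}
where $z_1,z_2\in\rea^2$ and $\dot\varphi=\phi'(v)\dot v$ is available from \eqref{model}. The vector $P$ is a projection of $z_2$, with entries
\[
P_i:=z_{2,i}^+\min\{1,(2k-\hat\theta_i)^+\}-z_{2,i}^-\min\{1,(2k\hat\theta_i-1)^+\}.
\]
We always take $\hat\theta(0)\in[\frac14,4]^2$. The second part is a \emph{scheduler}, driven by the input only:
\begin{subequations}\label{sch}
\begin{gather}
\dot w_1=u-w_1,\qquad \dot w_2=q:=w_1-w_2,\qquad \dot\rho=|q|-\rho,\qquad \dot R=\rho^{30},\\
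k=2+\log R,\qquad \gamma=\frac{\rho^{15}}{R},\qquad \epsilon=\gamma^{1/30}+\frac1{1+t},
\end{gather}
\end{subequations}
with $\rho(0)\ge0$ and $R(0)\ge1$. Here $\rho$ measures the recent variation of the input and $R$ accumulates it. The third part corrects the model speed $v$ by an \emph{average} of the residual:
\begin{equation}\label{out}
db=\epsilon\,(d\nu-b\,dt),\qquad \hat x_2=v-b.
\end{equation}

\begin{proposition}\label{pro1}
Consider \eqref{sys}, \eqref{meas} with any $\theta\in(0,\infty)^2$, any $\sigma\ge0$ and any initial state. Let $u$ be any bounded measurable deterministic function of time. For all initial conditions allowed above, the observer \eqref{id}--\eqref{out} ensures that $\hat\theta$ and $\hat x_2$ are a.s.\ bounded and
\[
\lim_{t\to\infty}[\hat x_2(t)-x_2(t)]=0\quad\text{a.s.}
\]
Moreover, if the oscillation of $x_2$ on $[n,n+1]$ does not tend to zero as $n\to\infty$, then $\hat\theta\to\theta$ a.s.
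\end{proposition}

\begin{remark}
By conditioning, $u$ may be any process with bounded paths that is independent of $W$. If $\sigma=0$, an input generated by feedback is also a deterministic signal. Hence, for bounded inputs, Proposition \ref{pro1} contains the convergence claim of \cite[Proposition 1]{ROFB}, and it does not require a bounded position. The price is a time-varying observer with thirteen states instead of three, whose counter $R$ may diverge. The gains $\gamma$ and $\epsilon$ always tend to zero.
\end{remark}

\subsection{Three auxiliary lemmas}
Let $\tilde v:=v-x_2$ and $\tilde\theta:=\hat\theta-\theta$. Since $0\le\tanh'\le1$, equations \eqref{sys} and \eqref{model} give
\begin{equation}\label{err}
\dot{\tilde v}=-a\tilde v-\varphi^\top\tilde\theta=-\hat a\tilde v-\phi(x_2)^\top\tilde\theta,
\end{equation}
with $\theta_1\le a(t)\le\theta_1+\vartheta\theta_2$ and $\hat\theta_1\le\hat a(t)\le\hat\theta_1+\vartheta\hat\theta_2$. If $k$ is nondecreasing, the projection keeps $\hat\theta(t)$ in $[1/(2k),2k]^2$. Inspection of its two terms also gives
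\begin{equation}\label{proj}
|P|\le|z_2|,\qquad |P-z_2|\le|z_2|,\qquad \tilde\theta^\top(P-z_2)\le0\ \text{ if }\theta\in[1/k,k]^2.
\end{equation}
The first two lemmas concern the identifier alone and will be used again in Section \ref{sec3}. In them $u$ may be any adapted input for which the following holds.

\begin{assumption}\label{ass1}
The gains are deterministic, $\gamma\ge0$ is continuous and bounded, and $k\ge2$ is $C^1$ and nondecreasing. There are deterministic constants $C$ and $\alpha\ge0$ such that $|v|+|\dot v|+|x_2|\le Ck^2$ and
\[
\int_0^\infty(1+t)^{2\alpha}k^p\gamma^2\,dt<\infty\quad\text{for all }p\ge0.
\]
\end{assumption}

The analysis uses two deterministic weights that depend on the \emph{future} values of the gain:
\[
\Gamma_2(t):=\int_t^\infty e^{-(s-t)}\gamma(s)\,ds,\qquad
\Gamma_1(t):=\int_t^\infty e^{-\int_t^s\mu}\,\Gamma_2(s)\,ds.
\]
They satisfy $\dot\Gamma_2=\Gamma_2-\gamma$ and $\dot\Gamma_1=\mu\Gamma_1-\Gamma_2$. Thus $\Gamma_1$ grows at a rate of at most $\mu$, however abruptly $\gamma$ rises. This is what allows the identifier to learn from rare and sudden movements.

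\begin{lemma}\label{lem1}
Under Assumption \ref{ass1}, $(\E|z_2|^4)^{1/4}\le Ck^5$ and $\dot{\hat\theta}\in\mathcal L_2$ a.s. If in addition $k\to\infty$, then a.s.
\begin{equation}\label{lyapres}
\int_0^\infty\Gamma_1\tilde v^2\,dt<\infty,\qquad
\sup_{s\ge t}|\tilde\theta(s)|^2\le4|\tilde\theta(t)|^2+o(t^{-\alpha})\quad(t\to\infty).
\end{equation}
In particular, $\hat\theta$ is then a.s.\ bounded.
\end{lemma}

\begin{proof}
\emph{Weights.} For a positive nondecreasing $C^1$ function $m$, Young's inequality gives
\[
\tfrac d{dt}(m\Gamma_2^2)\ge m(\Gamma_2^2-\gamma^2),\qquad
\tfrac d{dt}(m\Gamma_1^2)\ge m(\Gamma_1^2/k-k\Gamma_2^2).
\]
Apply this with $\gamma$ replaced by $\gamma1_{[0,T]}$, so that both weights vanish at $T$. Integrating over $[t,T]$ and letting $T\to\infty$, we get by monotone convergence
\[
m(t)\Gamma_2^2(t)+\int_t^\infty m\Gamma_2^2\le\int_t^\infty m\gamma^2,\qquad
m(t)\Gamma_1^2(t)+\int_t^\infty \frac mk\Gamma_1^2\le\int_t^\infty mk\Gamma_2^2.
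\]
Put $H:=\gamma^2+\Gamma_1^2+\Gamma_2^2$. The choices $m=(1+t)^{2\alpha}k^p$ show that, for all $p\ge0$,
\begin{equation}\label{hardy}
\int_0^\infty(1+t)^{2\alpha}k^pH\,dt<\infty,\qquad k^p\Gamma_i=o(t^{-\alpha}),\quad i=1,2.
\end{equation}

\emph{Moments.} Let $\eta:=\xi-x_1$ and $Z:=z_1+\varphi\eta$. Then
\begin{equation}\label{eta}
d\nu=\eta\,dt-\sigma\,dW,\qquad d\eta=\tilde v\,dt-d\nu=(\tilde v-\eta)\,dt+\sigma\,dW,
\end{equation}
and the product rule yields
\[
dZ=(-\mu Z+\varphi\tilde v)\,dt+\sigma(\mu\varphi+\dot\varphi)\,dW,\qquad
dz_2=(Z-z_2)\,dt-\sigma\varphi\,dW.
\]
We have $|\varphi|+|\dot\varphi|+|\tilde v|\le Ck^2$ and $\int_0^te^{-\int_s^t\mu}ds\le k(t)$. Variation of constants and the Burkholder--Davis--Gundy inequality \cite{REV} therefore bound the $L^4(\Prob)$ norms of $Z(t)$ and $z_2(t)$ by $Ck(t)^5$. Consequently $\E\int_0^\infty|\dot{\hat\theta}|^2\le C\int_0^\infty k^{10}\gamma^2<\infty$.

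\emph{Perturbation term.} Call a process $X$ \emph{negligible} if $dX=h_1dt+h_2dW$ with $\E|h_1|+\E h_2^2\le Ck^pH$ for some $p$. For such a process $\int_0^t(1+s)^\alpha dX$ converges a.s., by \eqref{hardy} and the convergence theorem for $L^2$-bounded martingales. Integration by parts then gives
\begin{equation}\label{neg}
\sup_{s\ge t}|X(s)-X(t)|=o(t^{-\alpha})\quad\text{a.s.}
\end{equation}
Define $\delta:=\Gamma_1Z+\Gamma_2z_2$ and $\beta:=\Gamma_1(\mu\varphi+\dot\varphi)-\Gamma_2\varphi$. The equations for $\Gamma_1,\Gamma_2,Z,z_2$ give
\[
d\delta=(\Gamma_1\varphi\tilde v-\gamma z_2)\,dt+\sigma\beta\,dW.
\]
Here $\E|\delta|^2\le Ck^{10}H$ and $|\beta|^2\le Ck^4H$. Hence
\[
h:=|\delta|\,(\gamma|z_2|+\Gamma_1|\varphi||\tilde v|)+\tfrac12\sigma^2|\beta|^2
\]
satisfies $\E h\le Ck^{10}H$. By It\^o's formula the drift of $|\delta|^2$ is at most $2h$ in absolute value, and $|\delta|^2$ is negligible. It thus converges a.s. The limit is zero because $\E\int_0^\infty|\delta|^2<\infty$, so $|\delta|^2=o(t^{-\alpha})$ by \eqref{neg}.

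\emph{Lyapunov function.} If $k\to\infty$, there is a deterministic $t_0$ after which $\theta\in[1/k,k]^2$, and in particular $\mu\le\theta_1$. Consider
\[
V:=\tfrac12|\tilde\theta+\delta|^2+\tfrac12\Gamma_1\tilde v^2.
\]
We have $d(\tilde\theta+\delta)=[\gamma(P-z_2)+\Gamma_1\varphi\tilde v]\,dt+\sigma\beta\,dW$. By \eqref{err}, the two terms $\pm\Gamma_1\tilde v\varphi^\top\tilde\theta$ in $dV$ cancel. Using \eqref{proj} and $\dot\Gamma_1\le\theta_1\Gamma_1$, we obtain for $t\ge t_0$
\[
dV\le-\tfrac12\theta_1\Gamma_1\tilde v^2\,dt+dX,\qquad dX:=h\,dt+\sigma(\tilde\theta+\delta)^\top\beta\,dW.
\]
The process $X$ is negligible, since $|\tilde\theta|\le Ck$ and $H$ is bounded. As $V\ge0$, this proves the first claim in \eqref{lyapres}, and also $\sup_{s\ge t}V(s)\le V(t)+o(t^{-\alpha})$. The second claim follows from $|\tilde\theta|^2\le4V+2|\delta|^2$ and $V\le|\tilde\theta|^2+|\delta|^2+C\Gamma_1k^4$, together with \eqref{hardy}.
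\end{proof}

The next lemma shows that every variation of the speed carries information on both parameters.

\begin{lemma}\label{lem2}
Let Assumption \ref{ass1} hold with $k\to\infty$. Let $x$ denote either $x_2$ or $v$, and suppose that $x$ is bounded and Lipschitz. If $A_n$ is the oscillation of $x$ on $[n,n+1]$, then
\[
\sum_{n\ge0}\Gamma_1(n+1)\,A_n^{15}\,|\tilde\theta(n)|^2<\infty\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Fix a path on which the conclusions of Lemma \ref{lem1} hold. For a unit vector $e\in\rea^2$ let $g_e:=e^\top\phi$. The derivatives $g_e',g_e'',g_e'''$ have no common zero. Indeed, $|g_e'|=1$ if $e_2=0$, and otherwise $g_e''$ vanishes only at the origin, where $g_e'''=-2\vartheta^3e_2$. By compactness, $|g_e'|+|g_e''|+|g_e'''|\ge c$ on the range of $x$, uniformly in $e$. Taylor's formula and the equivalence of norms on cubic polynomials give $\max|g_e|\ge cl^3-Cl^4$ on every subinterval of that range of length $l\le1$. Take $l$ to be a small fixed multiple of the bounded quantity $A_n$. Then $|g_e(x(t))|\ge cA_n^3$ for some $t\in[n,n+1]$.

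We may assume that $A_n$ and $\tilde\theta(n)$ are nonzero, and we take $e=\tilde\theta(n)/|\tilde\theta(n)|$. Since $g_e(x(\cdot))$ is Lipschitz, it has constant sign and modulus at least $cA_n^3$ on a subinterval of $[n,n+1]$ of length $\ell=cA_n^3\le1$. Let $\psi$ be the hat function of height one on this subinterval. By \eqref{err} and the boundedness of $\hat\theta$, we have $\phi(x)^\top\tilde\theta=-\dot{\tilde v}-\check a\tilde v$ with $\check a$ bounded. Integrating by parts,
\[
cA_n^3\ell\,|\tilde\theta(n)|\le\Big|\int\psi\,\phi(x)^\top\tilde\theta(n)\Big|
=\Big|\int(\dot\psi-\check a\psi)\tilde v+\int\psi\,\phi(x)^\top[\tilde\theta(n)-\tilde\theta]\Big|
\le C\ell^{-1/2}\big(\|\tilde v\|+\|\dot{\hat\theta}\|\big),
\]
where the norms are those of $\mathcal L_2[n,n+1]$. Squaring gives
\[
A_n^{15}|\tilde\theta(n)|^2\le C\int_n^{n+1}(\tilde v^2+|\dot{\hat\theta}|^2)\,dt.
\]
Finally, $\Gamma_1$ is bounded, and $\dot\Gamma_1\le\Gamma_1$ implies $\Gamma_1(n+1)\le C\Gamma_1(t)$ on $[n,n+1]$. Multiply by $\Gamma_1(n+1)$, sum over $n$ and apply Lemma \ref{lem1}.
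\end{proof}

The last lemma adapts a standard argument of stochastic approximation, cf.\ \cite[Proposition 4.2]{BEN}. Let $Y$ be the process with $dY=-Y\,dt+\sigma\,dW$ and $Y(0)=0$.

\begin{lemma}\label{lem3}
Let $\epsilon>0$ be deterministic, continuous and bounded, with $\int_0^\infty\epsilon=\infty$ and $\int_0^\infty\epsilon^p<\infty$ for some $p\ge2$. Define $t_j$ by $\int_0^{t_j}\epsilon=j$. Suppose that
\[
db=\epsilon(\zeta-b)\,dt+\epsilon\,dN,
\]
where $N$ is $\sigma W$ or $-Y$, and that the oscillation of $\zeta$ on $[t_j,t_{j+1}]$ tends to zero a.s. Then $b-\zeta\to0$ a.s.
\end{lemma}

\begin{proof}
The process $X_j(t):=\int_{t_j}^t\epsilon\,dN$, $t\in[t_j,t_{j+1}]$, is centered Gaussian. The increment $X_j(t)-X_j(s)$ is a Wiener integral whose kernel has $\mathcal L_2$ norm at most $2\sigma(\int_s^t\epsilon^2)^{1/2}$. For $N=-Y$ this follows from Young's convolution inequality. Hence $\E|X_j(t)-X_j(s)|^{2p}\le C(\int_s^t\epsilon^2)^p$. Apply Kolmogorov's moment criterion \cite[Theorem I.2.1]{REV} in the time scale $\int\epsilon^2$, and then Jensen's inequality for the probability measure $\epsilon\,dt$ on $[t_j,t_{j+1}]$:
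\[
\E\sup|X_j|^{2p}\le C\Big(\int_{t_j}^{t_{j+1}}\epsilon^2\Big)^p\le C\int_{t_j}^{t_{j+1}}\epsilon^{p+1}.
\]
The right side is summable in $j$, so $\sup|X_j|\to0$ a.s. In the variation of constants formula for $b$ on $[t_j,t_{j+1}]$, integration by parts bounds the noise term by $2\sup|X_j|$. Therefore, uniformly on this interval,
\[
|b(t)-\zeta(t)|\le e^{-\int_{t_j}^t\epsilon}\,|b(t_j)-\zeta(t_j)|+o(1).
\]
At $t=t_{j+1}$ the exponential equals $1/e$, and the claim follows.
\end{proof}

\subsection{Proof of Proposition \ref{pro1}}
All scheduler signals are deterministic, and $w_1,w_2,q,\rho,\gamma,\epsilon$ are bounded. The speed $x_2$ is bounded and Lipschitz. From $\hat\theta\in[1/(2k),2k]^2$ we get $|v|\le Ck$ and $|\dot v|\le Ck^2$. The equations are locally Lipschitz in $(v,\xi,z_1,z_2,\hat\theta,b)$, and those for $\xi,z_1,z_2,b$ are linear, so the solution exists for all time. Furthermore,
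\[
\int_0^\infty k^p\gamma^2\,dt\le\int_1^\infty\frac{(2+\log R)^p}{R^2}\,dR<\infty.
\]
Thus Assumption \ref{ass1} holds with $\alpha=0$, and $\epsilon$ satisfies the hypotheses of Lemma \ref{lem3} with $p=60$. Let $t_j$ be as in that lemma, and let $A_n$ be the oscillation of $x_2$ on $[n,n+1]$. We claim that, a.s.,
\begin{equation}\label{claim}
\tilde v\text{ is bounded and its oscillation on }[t_j,t_{j+1}]\text{ tends to zero.}
\end{equation}

\emph{Case 1: $R\to\infty$.} Then $k\to\infty$ and $\int_0^\infty\gamma\rho^{15}=\int_0^\infty\dot R/R=\infty$. Since $u=\dot x_2+\theta^\top\phi(x_2)$,
\[
q=\frac{\mathsf s^2}{(\mathsf s+1)^2}[x_2]+\frac{\mathsf s}{(\mathsf s+1)^2}[\theta^\top\phi(x_2)]+O(e^{-t/2}),\qquad \mathsf s:=\frac d{dt}.
\]
Both filters have zero static gain and $\phi$ is Lipschitz. Consequently,
\[
|q(t)|\le Ce^{-t/2}+C\int_0^te^{-(t-s)/2}|x_2(s)-x_2(t)|\,ds\le CB(t),\qquad
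B(t):=e^{-t/2}+\sum_{0\le n\le t}e^{-(t-n)/2}A_n,
\]
where we used $|x_2(s)-x_2(t)|\le\sum_{n=\lfloor s\rfloor}^{\lfloor t\rfloor}A_n$. Because $B(s)\le e^{(t-s)/2}B(t)$ for $s\le t$, we also have $\rho\le CB$. By Jensen's inequality,
\begin{equation}\label{rho}
\rho(t)^{15}\le Ce^{-t/2}+C\sum_{0\le n\le t}e^{-(t-n)/2}A_n^{15}.
\end{equation}
Next, $\dot\rho\ge-\rho$ and $\dot R\le CR$ imply $\dot\gamma\ge-C\gamma$, whence $\gamma(t)\le C\Gamma_2(t+1)$. As $\mu\le\frac12$, this gives $\int_n^\infty e^{-(t-n)/2}\gamma\,dt\le C\Gamma_1(n+1)$. Multiplying \eqref{rho} by $\gamma$ and integrating, we find
\[
\sum_n\Gamma_1(n+1)A_n^{15}=\infty.
\]
Lemma \ref{lem2} now yields $\liminf_n|\tilde\theta(n)|=0$, and \eqref{lyapres} yields $\tilde\theta\to0$ a.s. In the second form of \eqref{err}, $\hat a\ge\theta_1/2$ eventually and $\phi(x_2)$ is bounded. Hence $\tilde v\to0$, which implies \eqref{claim}.

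\emph{Case 2: $R$ is bounded.} Now $k$ is bounded, so $v$ is bounded and $\hat\theta$ stays in a compact subset of $(0,\infty)^2$. The function $\rho$ is Lipschitz and belongs to $\mathcal L_{30}$, so $\rho\to0$. Since $|q|=\dot\rho+\rho$ and $q$ is Lipschitz, $q\to0$ as well.

For $\theta'\in(0,\infty)^2$, let $F(w,\theta')$ be the unique solution $\omega$ of $\theta'^\top\phi(\omega)=w$. The map $F$ is $C^1$. From \eqref{sch} we have $u=\dot q+w_2+2q$. Therefore $\Delta:=v-q-F(w_2,\hat\theta)$ satisfies
\[
\dot\Delta=-\check a\,(\Delta+q)+2q-\tfrac d{dt}F(w_2,\hat\theta)=-\check a\Delta+O(|q|+|\dot{\hat\theta}|),
\]
with $c\le\check a\le C$. As $q\to0$ and $\dot{\hat\theta}\in\mathcal L_2$, it follows that $\Delta\to0$. The same computation applies to the plant, so
\begin{equation}\label{qs}
v=F(w_2,\hat\theta)+o(1),\qquad x_2=F(w_2,\theta)+o(1).
\end{equation}
In particular $A_n\to0$, which together with Case 1 proves the last assertion of the proposition.

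By \eqref{qs}, claim \eqref{claim} follows if the variations of $w_2$ and $\hat\theta$ on $[t_j,t_{j+1}]$ tend to zero. For $w_2$, we use $\epsilon\ge c\rho^{1/2}$ to get
\[
\int_{t_j}^{t_{j+1}}|q|\le\rho(t_{j+1})+\sup_{t\ge t_j}\frac{\rho}{\epsilon}\to0.
\]
For $\hat\theta$, Jensen's inequality and $\gamma\le\epsilon^{30}\le C\epsilon^2$ give
\[
\Big(\int_{t_j}^{t_{j+1}}|\dot{\hat\theta}|\Big)^3\le\int_{t_j}^{t_{j+1}}\frac{\gamma^3|z_2|^3}{\epsilon^2}\le C\int_{t_j}^{t_{j+1}}\gamma^2|z_2|^3.
\]
By Lemma \ref{lem1} the right sides have summable expectations, so they tend to zero a.s. This proves \eqref{claim}.

\emph{Conclusion.} By \eqref{eta}, $\bar v:=\eta-Y$ satisfies $\dot{\bar v}=\tilde v-\bar v$, and $d\nu=\bar v\,dt-dY$. The lengths $t_{j+1}-t_j$ are bounded away from zero. Hence \eqref{claim} implies that the oscillation of $\tilde v$ on $[t,t+1]$ tends to zero, and so $\bar v-\tilde v\to0$. Equation \eqref{out} reads $db=\epsilon(\bar v-b)\,dt-\epsilon\,dY$. Lemma \ref{lem3} with $\zeta=\bar v$ gives $b-\bar v\to0$. Thus $\hat x_2-x_2=\tilde v-b\to0$ a.s. In particular $\hat x_2$ is bounded, and $\hat\theta$ was shown to be bounded in both cases. \hfill$\square$

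\section{Adaptive Friction Compensator}\label{sec3}
Let $r$ be a deterministic reference with $\dot r$ bounded and Lipschitz. The signals $r,\dot r,\ddot r$ are known, as is a constant $D\ge3+\|\ddot r\|_\infty$. The tracking errors are $e_1:=x_1-r$ and $e_2:=x_2-\dot r$.

\subsection{Proposed tracking controller}
We keep the identifier \eqref{id}, but now prescribe $v$ and solve \eqref{model} for $u$. The gains are
\[
k=2+\log(1+t),\qquad\gamma=(1+t)^{-2/3},\qquad\kappa=(1+t)^{-1/16},
\]
and the controller is
\begin{subequations}\label{con}
\begin{align}
d\hat x_1&=v\,dt+\kappa\,(dy-\hat x_1\,dt),\\
\dot\chi&=-\chi-\sat(\hat x_1-r+\chi),\qquad\chi(0)=0,\\
v&=\dot r+\chi+\varpi,\qquad u=\dot v+\hat\theta^\top\phi(v).
\end{align}
\end{subequations}
Here $\sat$ is the unit saturation, and $\varpi$ is the train of triangular pulses
\[
\varpi(t):=D\,(\tau_n-|t-n-\tau_n|)^+\quad\text{for }t\in[n,n+1],\qquad\tau_n:=\tfrac12(n+1)^{-1/90}.
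\]
The derivative $\dot v=\ddot r+\dot\chi+\dot\varpi$ is available without differentiating the measurement.

\subsection{Proof of global tracking}
\begin{proposition}\label{pro2}
Consider \eqref{sys}, \eqref{meas} in closed loop with \eqref{id}, \eqref{con}. For every $\theta\in(0,\infty)^2$, every $\sigma\ge0$, every initial state of the plant and every reference as above, a.s.\ the input is bounded and
\[
\lim_{t\to\infty}\col\big(e_1,\;e_2,\;\hat x_1-x_1,\;v-x_2,\;\hat\theta-\theta\big)=0.
\]
\end{proposition}

\begin{proof}
We have $|\chi|\le1$ and $|\dot\chi|\le2$, so $v$ and $\dot v$ are bounded. Hence $|u|\le Ck$ and $|x_2|\le Ck$. As before, the solution exists for all time. Assumption \ref{ass1} holds with $\alpha=1/8$, and $k\to\infty$. By Lemma \ref{lem1}, $\hat\theta$ is a.s.\ bounded, and so is $u$.

On $[n,n+\tau_n]$ we have $\dot v\ge D-\|\ddot r\|_\infty-2\ge1$. The oscillation of $v$ on $[n,n+1]$ is therefore at least $\tau_n$, whatever the reference. Since $\Gamma_1\ge c\gamma$, Lemma \ref{lem2} with $x=v$ gives
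\[
\sum_{n\ge1}n^{-5/6}|\tilde\theta(n)|^2<\infty\quad\text{a.s.}
\]
Thus, for large $t$, the interval $[t/2,t]$ contains an integer $n$ with $|\tilde\theta(n)|^2=o(t^{-1/6})$. By \eqref{lyapres}, $|\tilde\theta(t)|^2=o(t^{-1/8})$. As $\varphi$ is bounded, the first form of \eqref{err} gives $\tilde v=o(t^{-1/16})$, that is, $\tilde v/\kappa\to0$.

The error $\tilde x_1:=\hat x_1-x_1$ obeys $d\tilde x_1=\kappa(\tilde v/\kappa-\tilde x_1)\,dt+\kappa\sigma\,dW$. Lemma \ref{lem3}, with $\epsilon=\kappa$ and $p=17$, yields $\tilde x_1\to0$. Finally $e_2=\chi+\varpi-\tilde v$, so $S:=e_1+\chi$ satisfies
\[
\dot S=-\sat(S+\tilde x_1)+\varpi-\tilde v.
\]
The signals $\tilde x_1,\varpi,\tilde v$ tend to zero. For any $\varepsilon\in(0,1)$ it follows that eventually $\frac d{dt}|S|\le-\varepsilon/2$ whenever $|S|\ge\varepsilon$. Hence $S\to0$. Then $\dot\chi=-\chi-\sat(S+\tilde x_1)$ gives $\chi\to0$, and so $e_1,e_2\to0$.
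\end{proof}

\subsection{Discussion about the probing signal}
Proposition \ref{pro2} imposes no excitation condition on the reference, which may for instance be constant. The controller supplies its own excitation through $\varpi$, which the controller of \cite{ROFB} does not do. The contribution of $\varpi$ to the speed tends to zero. Its contribution to the force consists of pulses of fixed height whose duration tends to zero. The observer of Proposition \ref{pro1} uses no probing.

\section{Application to General Friction Curves}\label{sec4}
We keep the measurement \eqref{meas} and consider the plant
\begin{equation}\label{gen}
\dot x_1=x_2,\qquad\dot x_2\in g\,u-f(x_2),
\end{equation}
where $g>0$ is the inverse of the inertia. At a jump, $f(\omega)$ stands for the interval between the one-sided limits, so that sticking is allowed. An \emph{observer} is any measurable rule that computes $\hat x_2(t)$ from the restrictions of $u$ and $y$ to $[0,t]$.

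\subsection{Increasing curves}
The next construction uses a bank of models, as supervisory observers do \cite{CHO}. The models are compared in pairs, in the spirit of \cite{YAT}, and the accuracy is selected by Lepski's rule \cite{LEP}.

\begin{proposition}\label{pro3}
There is one observer, with countably many states, that has the following property. Let $g>0$ and $\sigma\ge0$. Let $f$ be strictly increasing, possibly discontinuous, with $f(\omega)\to\pm\infty$ as $\omega\to\pm\infty$. Let $u$ be progressively measurable for the filtration of $W$, with $|u|\le U$ for some constant $U$. Then $\hat x_2-x_2\to0$ a.s.\ for every initial state of \eqref{gen}. The observer does not depend on $g,f,\sigma$ or $U$.
\end{proposition}

\begin{proof}
\emph{The bank.} Enumerate the pairs $(g_i,f_i)$, $i\ge1$, in which $g_i>0$ is rational and $f_i$ is continuous, strictly increasing and piecewise affine, with finitely many pieces and rational data. Run the models
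\[
\dot v_i=g_iu-f_i(v_i),\qquad v_i(0)=0.
\]
There is a number $L_i\ge1$, depending only on $(g_i,f_i)$, such that $|v_i|+|\dot v_i|\le L_i(1+U)$. Since $f(\omega)\to\pm\infty$, we also have $|x_2|\le B$ for a deterministic $B$.

Fix an integer $m\ge0$ and put $\varepsilon=2^{-m}$. We claim that there are a deterministic index $i^*$ and time $T$ with
\begin{equation}\label{good}
|v_{i^*}-x_2|\le\varepsilon\quad\text{for }t\ge T.
\end{equation}
Take a finite rational grid $(\omega_l)$ of mesh $\varepsilon/2$ that covers $[-B-\varepsilon,B+\varepsilon]$, and select a value $F_l\in f(\omega_l)$ at each node. Let $4\Delta>0$ be the least of the increments $F_{l+1}-F_l$. Choose $i^*$ with $|f_{i^*}(\omega_l)-F_l|\le\Delta$ for all $l$ and $|g_{i^*}-g|U\le\Delta$. If $v_{i^*}-x_2\ge\varepsilon$, then $x_2<\omega_l<\omega_{l+1}\le v_{i^*}$ for some $l$. Hence $f_{i^*}(v_{i^*})\ge\sup f(x_2)+3\Delta$, and $\frac d{dt}(v_{i^*}-x_2)\le-2\Delta$. The opposite sign is symmetric, which proves \eqref{good}.

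\emph{The comparisons.} Define $\xi_0$ and $\nu_0$ by $d\nu_0=\xi_0\,dt-dy$ and $d\xi_0=-d\nu_0$, with zero initial values. For each pair $(i,j)$ put
\[
G:=L_j^{-2}\sign(v_i-v_j)\big[(|v_i-v_j|-4\varepsilon)^+\big]^2,
\]
and run, from zero initial values,
\[
dS=(G-\dot G)\,d\nu_0+(Gv_i-2\varepsilon|G|)\,dt,\qquad d\bar S_{ij}=(S-\bar S_{ij})\,dt+G\,d\nu_0.
\]
We have $G(0)=0$, $|G|\le C_i$ and $G^2+\dot G^2\le C_i|G|$, where $C_i$ denotes deterministic constants that do not depend on $j$. Define
\[
\Lambda_{ij}(t):=\int_0^t|G|,\qquad I_{ij}(t):=\int_0^t\big[G(v_i-x_2)-2\varepsilon|G|\big],
\]
and the martingales $N_1:=\sigma\int\dot G\,dW$ and $N_2:=\sigma\int G\,dW$. With $\eta_0:=\xi_0-x_1$, we have $d\nu_0=\eta_0\,dt-\sigma\,dW$ and $d\eta_0=-x_2\,dt-d\nu_0$. The product rule gives $S+G\eta_0=I_{ij}+N_1$, and therefore
\[
d\bar S_{ij}=(I_{ij}+N_1-\bar S_{ij})\,dt-dN_2.
\]
Since $I_{ij}$ is $C_i$-Lipschitz and starts at zero,
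\[
|\bar S_{ij}(t)-I_{ij}(t)|\le C_i+\sup_{s\le t}|N_1(s)|+2\sup_{s\le t}|N_2(s)|.
\]
For a continuous local martingale $N$ starting at zero and $\lambda,x>0$, the exponential supermartingale inequality \cite{REV} states that $\Prob(\exists t:N\ge x+\frac\lambda2\langle N\rangle)\le e^{-\lambda x}$. Here $\langle N_l\rangle\le C_i\Lambda_{ij}$ for $l=1,2$. Hence there is $\lambda_i>0$ such that
\[
\Prob\big(\exists t:\ |N_l|\ge x+\tfrac\varepsilon6\Lambda_{ij}\big)\le2e^{-\lambda_ix}\quad\text{for all }j\text{ and }x>0.
\]
Take $x=j/3$ and apply the Borel--Cantelli lemma. For each of the finitely many exceptional $j$, the same inequality shows that $|N_l|-\frac\varepsilon6\Lambda_{ij}$ is a.s.\ bounded above. We obtain a.s.\ finite random variables $K_i$ with
\begin{equation}\label{dev}
|\bar S_{ij}-I_{ij}|\le K_i+j+\tfrac\varepsilon2\Lambda_{ij}\quad\text{for all }j\text{ and }t.
\end{equation}

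\emph{Selection of a model.} Define the nondecreasing scores
\[
Q_i(t):=\max_{1\le j\le t+1}\ \sup_{s\le t}\ (\bar S_{ij}(s)-j)^+,
\]
and let $\hat v_m(t):=v_i(t)$, where $i$ is the least minimizer of $i+Q_i(t)$. By \eqref{good}, $I_{i^*j}\le C-\varepsilon\Lambda_{i^*j}$ uniformly in $j$, so \eqref{dev} shows that $Q_{i^*}$ is bounded. Hence only finitely many indices are ever selected, and any index $i$ selected at arbitrarily large times has a bounded score.

For such an $i$, consider the comparison with $j=i^*$. For $t\ge T$ we have $G(v_i-x_2)\ge3\varepsilon|G|$, so $I_{ii^*}\ge\varepsilon\Lambda_{ii^*}-C$. By \eqref{dev}, $\Lambda_{ii^*}$ must be bounded. As $G$ is Lipschitz, $G\to0$, which means $\limsup|v_i-v_{i^*}|\le4\varepsilon$. We conclude that, a.s.\ and for all $m$,
\[
\limsup_{t\to\infty}|\hat v_m-x_2|\le5\cdot2^{-m}.
\]

\emph{Selection of the accuracy.} Set $\hat x_2(t):=\hat v_m(t)$, where $m$ is the largest integer in $[0,t]$ such that $|\hat v_m(t)-\hat v_l(t)|\le12\cdot2^{-l}$ for all $0\le l\le m$. Fix $n$. For large $t$ we have $|\hat v_l-x_2|\le6\cdot2^{-l}$ for all $l\le n$. Then $n$ satisfies the condition, so $m\ge n$ and $|\hat x_2-x_2|\le18\cdot2^{-n}$. Since $n$ is arbitrary, the proof is complete.
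\end{proof}

Proposition \ref{pro3} covers \eqref{sys} with unknown $\vartheta$, and its limit with a relay in place of the hyperbolic tangent. The input may be any bounded causal function of the noisy measurement.

\subsection{Curves with a decreasing part}
The following obstruction is obtained by repeating the two-point argument of statistics \cite{TSY} infinitely often along one motion.

\begin{proposition}\label{pro4}
Let $\sigma>0$. Suppose that $f$ is $C^1$ near a point $\omega_0$ and that $f'(\omega_0)<0$. There is $\varepsilon_0>0$ with the following property. For every observer, even one that knows $f$, $g$ and $\sigma$, there are a bounded deterministic input, an initial state and times $T_j\to\infty$ such that $x_2$ is bounded and
\[
\Prob\big(|\hat x_2(T_j)-x_2(T_j)|\ge\varepsilon_0\big)\ge\tfrac14\quad\text{for all }j\ge1.
\]
In particular, the error does not converge to zero, even in probability.
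\end{proposition}

\begin{proof}
Rescaling $u$, we may take $g=1$. Set $x_1(0)=0$. Choose $\lambda,h>0$ such that $h^2\le\sigma^2\lambda^3/2$ and $f'\le-\lambda$ on the closure of $\mathcal J:=(\omega_0-2h,\omega_0+2h)$. We construct times $T_j$, the input on $[0,T_j]$, and nested nondegenerate compact intervals $\mathcal I_j$ of initial speeds whose solutions stay in $\mathcal J$ on $[0,T_j]$. Start with $T_0=0$ and $\mathcal I_0=[\omega_0-h,\omega_0+h]$.

Given stage $j$, choose $\omega$ in the interior of $\mathcal I_j$. Extend the input so that the solution issued from $\omega$ moves at a constant rate to $\omega_0$ during $[T_j,T_j+1]$ and then stays there. This requires only $|u|\le2h+\sup_{\mathcal J}|f|$. Choose $\omega'>\omega$ in the interior of $\mathcal I_j$, so close to $\omega$ that its solution stays in $\mathcal J$, at a distance less than $h$ from the first one, on $[0,T_j+1]$.

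The gap $\Delta>0$ between the two speeds satisfies $\dot\Delta\ge\lambda\Delta$ until it reaches $h$. This happens at a first time $T_{j+1}>T_j+1$, and we retain the input up to that time. On $[0,T_{j+1}]$ we have $\Delta(t)\le he^{-\lambda(T_{j+1}-t)}$, so the two positions differ by at most $(h/\lambda)e^{-\lambda(T_{j+1}-t)}$. By the Cameron--Martin formula, the Kullback--Leibler divergence between the two laws of $y|_{[0,T_{j+1}]}$ is at most
\[
\frac1{2\sigma^2}\cdot\frac{h^2}{\lambda^2}\cdot\frac1{2\lambda}\le\frac18.
\]
Pinsker's inequality bounds their total variation distance by $1/4$. The two speeds at $T_{j+1}$ differ by $h$. Hence, for one of the two initial speeds, the error at $T_{j+1}$ is at least $h/2$ with probability at least $3/8$.

The solution on $[0,T_{j+1}]$ depends continuously on the initial speed, and so does the law of $y|_{[0,T_{j+1}]}$ in total variation. There is thus a nondegenerate compact interval $\mathcal I_{j+1}\subset\mathcal I_j$ on which the solutions stay in $\mathcal J$ and the error at $T_{j+1}$ is at least $h/4$ with probability at least $1/4$. By causality, later values of the input do not affect this event. Any initial speed in $\bigcap_j\mathcal I_j$ proves the claim, with $\varepsilon_0=h/4$.
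\end{proof}

Consider, for example, the standard static curve
\[
f(\omega)=\theta_1\omega+\big[F_C+(F_S-F_C)e^{-(\omega/v_S)^2}\big]\sign(\omega),\qquad\theta_1,F_C,F_S,v_S>0.
\]
It is analytic and nonconstant on each open half-line, so it is either strictly increasing or has a point of negative slope. For this family and $\sigma>0$, Propositions \ref{pro3} and \ref{pro4} give a complete answer: an observer that converges a.s.\ for all bounded inputs and initial states exists if and only if the curve is increasing.

\section{Concluding Remarks}\label{sec5}
For the friction model of \cite{ROFB}, white position noise does not prevent exact asymptotic speed observation or tracking. A finite-dimensional observer suffices for bounded inputs that are independent of the noise, and a finite-dimensional controller with vanishing probing tracks every reference with bounded speed and a known acceleration bound. For more general static curves the deciding property is monotonicity.

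The results are asymptotic and concern a continuous-time measurement. The exponents in the gains were chosen to keep the proofs short, so convergence may be slow, and we make no claim about transient or experimental performance. We do not know whether a finite-dimensional observer can handle all bounded inputs that depend on the noise. Nondecreasing curves with flat pieces, and dynamic friction models, are not covered.

\begin{thebibliography}{99}
\bibitem{ARM} B. Armstrong-H\'elouvry, P. Dupont and C. Canudas de Wit, A survey of models, analysis tools and compensation methods for the control of machines with friction, \emph{Automatica}, vol. 30, 1994.
\bibitem{FRI} B. Friedland and Y.-J. Park, On adaptive friction compensation, \emph{IEEE Trans. Automat. Control}, vol. 37, 1992.
\bibitem{PAN} E. Panteley, R. Ortega and M. G\"afvert, An adaptive friction compensator for global tracking in robot manipulators, \emph{Systems \& Control Letters}, vol. 33, 1998.
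\bibitem{ROMORT} J. G. Romero and R. Ortega, Two globally convergent adaptive speed observers for mechanical systems, \emph{Automatica}, vol. 60, 2015.
\bibitem{AST} A. Astolfi, D. Karagiannis and R. Ortega, \emph{Nonlinear and Adaptive Control with Applications}, Springer, 2008.
\bibitem{ROFB} J. G. Romero, R. Ortega, L. Fang and A. Bobtsov, Adaptive compensation of nonlinear friction in mechanical systems without velocity measurement, arXiv:2508.00175, 2025.
\bibitem{DAV} J. Davila, L. Fridman and A. Levant, Second-order sliding-mode observer for mechanical systems, \emph{IEEE Trans. Automat. Control}, vol. 50, 2005.
\bibitem{PAT} O. S. Patil, Output feedback RISE controllers with exponential tracking, arXiv:2612.14362, 2026.
\bibitem{CER} L. Cervantes-P\'erez, V. Santib\'a\~nez, J. Sandoval, R. Ortega and J. G. Romero, An experimental comparison of sliding mode and immersion and invariance adaptive controllers for position-feedback tracking of a simple mechanical system with friction, arXiv:2601.12545, 2026.
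\bibitem{MUN} A. J. Mu\~noz-V\'azquez and J. D. S\'anchez-Torres, A fair comparison of sliding-mode and immersion-and-invariance observers: An update, arXiv:2612.04776, 2026.
\bibitem{SEE} R. Seeber and H. Haimovich, Optimal robust exact differentiation via linear adaptive techniques, arXiv:2111.12638, 2021.
\bibitem{MHE} S. Muntwiler, J. K\"ohler and M. N. Zeilinger, MHE under parametric uncertainty -- Robust state estimation without informative data, arXiv:2312.14049, 2023.
\bibitem{LAN} I. D. Landau, Unbiased recursive identification using model reference adaptive techniques, \emph{IEEE Trans. Automat. Control}, vol. 21, 1976.
\bibitem{VSC} J. H. van Schuppen, Convergence results for continuous-time adaptive stochastic filtering algorithms, \emph{J. Math. Anal. Appl.}, vol. 96, 1983.
\bibitem{LAI} T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, \emph{Ann. Statist.}, vol. 10, 1982.
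\bibitem{ZHA} L. Zhang, B. Wahlberg and S. Zhang, Stochastic adaptive control for systems with nonlinear parameterization: Almost sure stability and tracking, arXiv:2604.06980, 2026.
\bibitem{KRE} G. Kreisselmeier, Adaptive observers with exponential rate of convergence, \emph{IEEE Trans. Automat. Control}, vol. 22, 1977.
\bibitem{POM} J.-B. Pomet and L. Praly, Adaptive nonlinear regulation: Estimation from the Lyapunov equation, \emph{IEEE Trans. Automat. Control}, vol. 37, 1992.
\bibitem{KUS} H. J. Kushner and G. G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed., Springer, 2003.
\bibitem{CHE} H.-F. Chen and L. Guo, \emph{Identification and Stochastic Adaptive Control}, Birkh\"auser, 1991.
\bibitem{REV} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem{BEN} M. Bena\"{\i}m, Dynamics of stochastic approximation algorithms, \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.
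\bibitem{CHO} M. S. Chong, D. Ne\v{s}i\'c, R. Postoyan and L. Kuhlmann, Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework, \emph{IEEE Trans. Automat. Control}, vol. 60, 2015.
\bibitem{YAT} Y. G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, \emph{Ann. Statist.}, vol. 13, 1985.
\bibitem{LEP} O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, \emph{Theory Probab. Appl.}, vol. 35, 1990.
\bibitem{TSY} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\end{thebibliography}
\end{document}
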